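# How Much Inertia Is Possible in Banach Spaces without the Shrinking Projection Step?

Claude

*Autonomous unpublished manuscript*

## Abstract

Harbau's inertial hybrid subgradient extragradient method, set in a uniformly convex and uniformly smooth Banach space $E$, ends each iteration with a projection onto a shrinking set. We study what happens when this projection is omitted. For fixed point problems with constant parameters, no positive inertia is safe unless $E$ is a Hilbert space: two consistent linear inequalities already produce an orbit of period two. For convex minimization over bounded sets by the unrelaxed step, the critical inertia for convergence of the values is $1/K(E)$ up to absolute constants. Here $K(E)$ is the quasi-triangle constant of the Lyapunov functional. In $L^p$ of dimension at least two, the critical inertia has order $(\log p^*)/p^*$, where $p^*=\max\{p,p/(p-1)\}$. We also characterize the spaces having an equivalent norm with $K<\infty$, and show that every UMD space has such norms arbitrarily close to the given one.

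*Keywords:* Inertial method, Shrinking projection, Quasi-$\phi$-nonexpansive multivalued mapping, Quasi-triangle inequality, UMD space.

*2020 MSC:* 47J25, 47H09, 46B03, 90C25.

## 1. Introduction

Throughout, $E\neq\{0\}$ is a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
is Alber's Lyapunov functional [3]. Given a closed convex set $C\subset E$ and a bifunction $g$, the equilibrium problem asks for $z\in C$ with
$$g(z,y)\ge0\quad\forall\,y\in C. \tag{1}$$
For a multivalued mapping $T$ on $E$, write $F(T)=\{p:p\in Tp\}$. We call $T$ *quasi-$\phi$-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(p,t)\le\phi(p,x)$ whenever $p\in F(T)$ and $t\in Tx$. We call it *closed* if its graph is closed.

In Hilbert spaces, Yang and Liu [16] found common solutions of (1) and a fixed point problem by a self-adaptive subgradient extragradient method. Harbau [7] carried the method to $E$, adding inertia and the shrinking projection of Takahashi, Takeuchi and Kubota [15]:
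$$\begin{cases}
\theta_n=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n=\operatorname{argmin}_{y\in C}\{\eta_ng(\theta_n,y)+\frac12\phi(y,\theta_n)\},\\
z_n=\operatorname{argmin}_{y\in\Gamma_n}\{\eta_ng(y_n,y)+\frac12\phi(y,\theta_n)\},\\
Ju_n=\beta_nJz_n+(1-\beta_n)\big[\gamma_{n,0}J\theta_n+\sum_{i=1}^N\gamma_{n,i}Jt_{n,i}\big],\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,\theta_n)\},\quad x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}\tag{2}$$
Here $t_{n,i}\in T_i\theta_n$, the step $\eta_n$ is self-adaptive, and $\Gamma_n=\{z:\langle z-y_n,J\theta_n-\eta_nw_n-Jy_n\rangle\le0\}$ with $w_n\in\partial_2g(\theta_n,y_n)$. The convergence theorem in [7] allows any $\alpha_n\in(0,1)$.

The last line of (2) is expensive, since it gains a constraint at every iteration. In Hilbert spaces, inertia needs no such safeguard. Alvarez and Attouch [4] proved weak convergence of the inertial proximal method for constant $\alpha<1/3$, and Maingé [11] treated fixed point iterations. The closest results known to us for the extrapolation $\theta_n$ in non-Euclidean geometry either keep a hybrid projection, as in [5, 7], or select $\alpha_n$ by a line search that enforces an inequality between Bregman distances [13, 17].

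We ask how much inertia, fixed in advance, is possible without the last line of (2). Let $K(E)\in[2,\infty]$ be the least constant such that
$$\phi(z,x)\le K(E)\big(\phi(z,y)+\phi(y,x)\big)\quad\forall\,x,y,z\in E. \tag{3}$$
We prove the following.

1. For fixed point problems with constant weights, every constant inertia $\alpha\in(0,1)$ fails in every non-Hilbert $E$ (Theorem 3.2). For multivalued mappings, Halpern anchoring does not repair this (Proposition 3.3).
2. For convex minimization over bounded sets by the unrelaxed step, the values converge if $\alpha(K(E)-1)<1/2$. If $\alpha(K(E)-1)$ exceeds an absolute constant, the method cycles on a planar linear program (Theorem 3.5). Section 4 determines the order of $K(L^p)$.
3. A Banach space has an equivalent norm with $K<\infty$ exactly when products of slightly over-relaxed conditional expectations are uniformly bounded. Every UMD space has this property (Theorems 3.8 and 3.9).

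The two convergence estimates below follow the arguments of [4, 11] and [13, 17]. Our contributions are the counterexamples, the matching of the two bounds, and the renorming theorems. In finite dimensions, quasi-metric properties of Bregman distances and their relation to doubling are known from the theory of the Monge–Ampère equation [2, 6].

## 2. Preliminaries

The mapping $J:E\to E^*$ is a strictly monotone, homogeneous homeomorphism, uniformly continuous on bounded sets. We have
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle, \tag{4}$$
$$\phi(x,y)\ge(\|x\|-\|y\|)^2. \tag{5}$$
On a line through the origin, $\phi(x,y)=\|x-y\|^2$, which gives $K(E)\ge2$. The Lyapunov functional of $E^*$ takes the value $\phi(y,x)$ at $(Jx,Jy)$, so $K(E^*)=K(E)$.

For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 2.1.** [3] *The mapping $\Pi_C$ is continuous. A point $z\in C$ equals $\Pi_Cx$ if and only if $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in C$. Moreover, $\phi(y,\Pi_Cx)\le\phi(y,x)$ for $y\in C$.*

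**Lemma 2.2.** [9] *If $\{x_n\}$ and $\{y_n\}$ are bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.3.** (Markov–Kakutani) *A commuting family of continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point.*

**Definition 2.4.** (see [8]) A Banach space $X$ is a *UMD space* with constant $\beta$ if
$$\Big\|\sum_k\pm e_k\Big\|_{L^2(X)}\le\beta\Big\|\sum_ke_k\Big\|_{L^2(X)}$$
for every finite $X$-valued martingale difference sequence $(e_k)$ and every choice of signs.

## 3. Main Results

We consider two cases of (2) without its last line. In both, $\theta_n=x_n+\alpha_n(x_n-x_{n-1})$.

First take $g=0$, $C=E$, $N=1$ and constant weights, and put $x_{n+1}=u_n$. For some $\lambda\in(0,1)$, this gives
$$x_{n+1}=J^{-1}\big((1-\lambda)J\theta_n+\lambda Jt_n\big),\qquad t_n\in T\theta_n. \tag{6}$$

Next take $g(x,y)=f(y)-f(x)$, with $f$ continuous and convex. This bifunction satisfies the hypotheses of [7] in every $E$. The self-adaptive step remains equal to some $\eta>0$, and $z_n=y_n$. Putting $x_{n+1}=z_n$ gives
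$$x_{n+1}=\operatorname{argmin}_{y\in C}\{\eta f(y)+\tfrac12\phi(y,\theta_n)\}. \tag{7}$$

We begin with (6).

**Lemma 3.1.** *Fix $\alpha>0$. Suppose that for all $a\ne b$ in $E$ the functionals*
$$J(a+\alpha(a-b))-Jb\quad\text{and}\quad J(b+\alpha(b-a))-Ja$$
*are linearly dependent. Then $E$ is a Hilbert space.*

*Proof.* Write an arbitrary line as $\{m+th\}$, where $\|h\|=1$ and $m$ is its point of least norm. Put
$$j(t)=\langle h,J(m+th)\rangle,\qquad k(t)=\langle m,J(m+th)\rangle=\|m+th\|^2-tj(t).$$
The function $j$ is the derivative of $\frac12\|m+th\|^2$. It is continuous and strictly increasing, and $j(0)=0$.

Let $\Delta_I$ denote the increment over a compact interval $I$. Integration by parts gives $\Delta_Ik=\int_Ij\,dt-\int_It\,dj$. Hence
$$\sigma(I):=\frac{\Delta_Ik}{\Delta_Ij}=\frac{\int_Ij\,dt}{\Delta_Ij}-t_I\quad\text{for some }t_I\in I. \tag{8}$$

Put $q=\alpha/(1+\alpha)$. By hypothesis, the increments of $J(m+th)$ over $I$ and over $I+q|I|$ are proportional. Thus, for each $\ell>0$, $\sigma$ takes the same value on all the intervals $I_n=[nq\ell,nq\ell+\ell]$. Since $j(0)=0$, (8) gives $|\sigma(I_0)|\le\ell$.

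Applying (8) to $I_n$, we conclude that, as $\ell\to0$,
$$\frac{\Delta_{I_n}j}{\ell}=\frac{j(t)}t+o(1)\qquad(t\in I_n),$$
uniformly for $t$ in compact subsets of $(0,\infty)$.

An interval $[u,v]\subset(0,\infty)$ is covered by at most $(v-u)/(q\ell)+2$ of the $I_n$. Letting $\ell\to0$ shows that $j$ is locally Lipschitz on $(0,\infty)$. The last display also gives $j'(t)=j(t)/t$ wherever $j$ is differentiable. Hence $j(t)/t$ is constant on $(0,\infty)$, and the growth of $\|m+th\|$ shows that the constant is $1$.

The same argument applies to $-h$. Therefore $\|m+th\|^2=\|m\|^2+t^2$ for all real $t$. Since the line was arbitrary, the parallelogram law holds. □

Let $L_1,L_2$ be nonconstant continuous affine functions, let $H_i=\{L_i\le0\}$, and suppose $H_1\cap H_2\ne\emptyset$. Projection onto a most violated constraint, as in Agmon's relaxation method [1], is the mapping
$$Tx=\{\Pi_{H_i}x:\ L_i(x)=\max(L_1(x),L_2(x))\}. \tag{9}$$
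Clearly $F(T)=H_1\cap H_2$. By Lemma 2.1, $T$ is closed and quasi-$\phi$-nonexpansive.

**Theorem 3.2.** *Let $\alpha,\lambda\in(0,1)$ and $\alpha_n\equiv\alpha$.*

*(i) If $E$ is not a Hilbert space, there is a mapping of the form (9) for which (6) has an orbit of period two disjoint from $F(T)$.*

*(ii) If $E$ is a Hilbert space and $\lambda\alpha(1+\alpha)<(1-\lambda)(1-\alpha)^2$, then for every quasi-$\phi$-nonexpansive $T$, every orbit of (6) satisfies $x_{n+1}-x_n\to0$ and $\theta_n-t_n\to0$.*

*Proof.* (i) By Lemma 3.1 there are $a\ne b$ such that, with $\theta_a=a+\alpha(a-b)$ and $\theta_b=b+\alpha(b-a)$, the functionals
$$\xi_1=J\theta_a-Jb,\qquad\xi_2=J\theta_b-Ja$$
are linearly independent. Define
$$t_a=J^{-1}(J\theta_a-\xi_1/\lambda),\qquad t_b=J^{-1}(J\theta_b-\xi_2/\lambda),$$
$$L_1(x)=\frac{\langle x-t_a,\xi_1\rangle}{\langle\theta_a-t_a,\xi_1\rangle},\qquad L_2(x)=\frac{\langle x-t_b,\xi_2\rangle}{\langle\theta_b-t_b,\xi_2\rangle}.$$
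The denominators are positive by strict monotonicity of $J$. Independence gives $H_1\cap H_2\ne\emptyset$, and Lemma 2.1 gives $\Pi_{H_1}\theta_a=t_a$ and $\Pi_{H_2}\theta_b=t_b$.

The vector $\theta_a-\theta_b$ is a positive multiple of $\theta_a-b$, so $\langle\theta_a-\theta_b,\xi_1\rangle>0$. Thus $L_1(\theta_b)<1=L_1(\theta_a)$. Similarly $L_2(\theta_a)<1=L_2(\theta_b)$. It follows that $T\theta_a=\{t_a\}$ and $T\theta_b=\{t_b\}$.

Consequently (6) sends $\theta_a$ to $b$ and $\theta_b$ to $a$. Starting from $x_0=b$, $x_1=a$, the orbit alternates between these points. Finally, $Jb-Jt_a=(1/\lambda-1)\xi_1$ gives $L_1(b)>0$, and similarly $L_2(a)>0$.

(ii) Fix $p\in F(T)$. Put $\kappa=(1-\lambda)/\lambda$, $a_n=\|x_n-p\|^2$ and $d_n=\|x_n-x_{n-1}\|^2$. Then
$$\begin{aligned}
a_{n+1}&\le\|\theta_n-p\|^2-\kappa\|x_{n+1}-\theta_n\|^2\\
&\le(1+\alpha)a_n-\alpha a_{n-1}+\alpha(1+\alpha)d_n-\kappa(1-\alpha)(d_{n+1}-\alpha d_n).
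\end{aligned}$$
Hence $V_n=a_n-\alpha a_{n-1}+\kappa(1-\alpha)d_n$ satisfies
$$V_{n+1}\le V_n-\big[\kappa(1-\alpha)^2-\alpha(1+\alpha)\big]d_n.$$
Since $a_n\le\alpha a_{n-1}+V_1$, the sequence $\{a_n\}$ is bounded, so $\{V_n\}$ is bounded below. Thus $\sum d_n<\infty$, which gives both assertions. □

**Proposition 3.3.** *Under the assumptions of Theorem 3.2(i), let $0\le\tau_n\le\bar\tau<1$. There are a closed quasi-$\phi$-nonexpansive mapping $T$ with compact values and selections $t_n\in T\theta_n$ for which*
$$Jx_{n+1}=\tau_nJx_0+(1-\tau_n)\big((1-\lambda)J\theta_n+\lambda Jt_n\big)$$
*has an orbit of period two.*

*Proof.* Keep the notation above and choose $v$ with $\langle v,\xi_1\rangle=\langle v,\xi_2\rangle=-1$. Exchanging $a$ and $b$ if necessary, assume $\langle v,Ja-Jb\rangle\ge0$. For $0\le\tau\le\bar\tau$, define
$$Jt(\tau)=Jt_b+\frac{\tau}{\lambda(1-\tau)}(Ja-Jb).$$
The pairs $(\theta_a,t_a)$ and $(\theta_b,t(\tau))$ form a compact set $Z$, and $\langle v,Jt-J\theta\rangle\ge1$ for $(\theta,t)\in Z$. Hence $p=Rv$ satisfies $\phi(p,t)<\phi(p,\theta)$ on $Z$ when $R$ is large.

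Let $T$ have graph $Z\cup(E\times\{p\})$. It is closed and quasi-$\phi$-nonexpansive, with $F(T)=\{p\}$. Start from $x_0=b$, $x_1=a$, and select $t_a$ and $t(\tau_n)$ alternately. Substitution gives the orbit $b,a,b,a,\dots$ □

We turn to (7). The next lemma connects (3) with extrapolation.

**Lemma 3.4.** *Let $0<\delta\le1$. Then $K(E)\le1+1/\delta$ if and only if*
$$\phi(y+\delta h,y)\le\phi(y-h,y)\quad\forall\,y,h\in E. \tag{10}$$
*If a pair $y,h$ violates (10), it is linearly independent. If this pair is scaled so that $\|y\|=1$, then $\varepsilon=\phi(y-h,y)^{1/2}$ satisfies*
$$0<\frac{\varepsilon}{2+\varepsilon}\le\sqrt{2\delta+\delta^2}. \tag{11}$$

*Proof.* Put $z=y-h$ and $\theta=y+\delta h$. Two applications of (4) give
$$(1+\delta)\big(\phi(z,y)+\phi(y,x)\big)-\delta\phi(z,x)=\phi(z,y)-\phi(\theta,y)+\phi(\theta,x).$$
The right side is smallest at $x=\theta$. This proves the equivalence.

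For dependent $y,h$, inequality (10) reads $\delta^2\|h\|^2\le\|h\|^2$, so it holds. For a violating pair with $\|y\|=1$, (5) gives $\|h\|\le2+\varepsilon$. Therefore
$$0<\varepsilon^2<\phi(y+\delta h,y)\le4\delta\|h\|+\delta^2\|h\|^2\le(2\delta+\delta^2)(2+\varepsilon)^2.\qquad\square$$

**Theorem 3.5.** *There is an absolute constant $c_0$ such that the following hold for every $E$ and every $\eta>0$.*

*(i) Suppose $K(E)<\infty$ and $0\le\alpha_n\le\bar\alpha<\frac1{2(K(E)-1)}$. For every nonempty bounded closed convex $C$ and every continuous convex $f$, all orbits of (7) satisfy $f(x_n)\to\min_Cf$.*

*(ii) Suppose $\alpha_n\equiv\alpha\in(0,1)$ and $\alpha(K(E)-1)>c_0$, where $K(E)=\infty$ is allowed. There are $f\in E^*$ and a set $C$, the convex hull of four coplanar points, for which (7) has an orbit of period three containing no minimizer.*

*Proof.* Step 1 proves (i), and Steps 2–4 prove (ii).

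**Step 1: Descent.** Let $\delta=1/(K(E)-1)$ and $G(t)=\phi(x_n+t(x_n-x_{n-1}),x_n)$. The function $G$ is convex and nonnegative. By (10),
$$\phi(x_n,\theta_n)=\alpha_nG'(\alpha_n)-G(\alpha_n)\le\frac{\alpha_n}{\delta-\alpha_n}G(\delta)\le\kappa\,\phi(x_{n-1},x_n),$$
where $\kappa=\bar\alpha/(\delta-\bar\alpha)<1$. The optimality condition for (7) is
$$\eta\big(f(x_{n+1})-f(y)\big)\le\langle x_{n+1}-y,J\theta_n-Jx_{n+1}\rangle\quad\forall\,y\in C. \tag{12}$$
Taking $y=x_n$ for $n\ge2$ and using (4), we obtain
$$2\eta f(x_{n+1})+\phi(x_n,x_{n+1})\le2\eta f(x_n)+\kappa\,\phi(x_{n-1},x_n).$$
Thus $\sum\phi(x_n,x_{n+1})<\infty$. Lemma 2.2 gives $x_{n+1}-x_n\to0$, and hence $J\theta_n-Jx_{n+1}\to0$. Now (12) proves (i).

**Step 2: Rescaling.** Let $\nu>0$ be a small absolute constant, fixed at the end, and put $c_0=1/\nu$ and $\delta=\nu\alpha$. All constants in $O(\cdot)$ below are absolute.

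The hypothesis says that $K(E)>1+1/\delta$. Take a violating pair $y,h$ with $\|y\|=1$, and $\varepsilon$ as in Lemma 3.4. Then $\varepsilon=O(\nu^{1/2})$. Put $\rho=\varepsilon\nu^{-1/4}=O(\nu^{1/4})$ and define
$$\Lambda(r,s)=(1+\rho r)y+sh,\qquad\Psi(r,s)=\frac{\phi(\Lambda(r,s),y)}{2\rho^2}.$$
The map $\Lambda$ is affine and injective, and $\Psi$ is convex and differentiable. We have
$$\Psi(r,0)=\frac{r^2}2,\qquad\Psi(0,s)\ge\frac{s}{2\alpha\sqrt\nu}\quad(s\ge\delta). \tag{13}$$
The inequality follows from convexity and $\phi(y+\delta h,y)>\varepsilon^2$.

We claim that
$$\nabla\Psi(r,s)=(r,0)+O(\nu^{1/4})\qquad(|r|\le4,\ -\tfrac78\le s\le0). \tag{14}$$
Write $\Lambda(r,s)=\mu w$, with $\mu=1+\rho r$ and $w=y+s'h$. For small $\nu$ we have $s'\in[-\frac{15}{16},0]$.

The convex function $G(t)=\phi(y+th,y)$ has minimum $0$ at $0$, and $G(-1)=\varepsilon^2$. Hence $G(s')\le\varepsilon^2$ and
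$$2|\langle h,Jw-Jy\rangle|=|G'(s')|\le16\varepsilon^2.$$
By (5), both $\|w\|$ and $\|y-h\|$ equal $1+O(\varepsilon)$. The identity $\varepsilon^2=\|y-h\|^2-1+2\langle h,Jy\rangle$ gives $\langle h,Jy\rangle=O(\varepsilon)$. It follows that
$$\langle y,Jw\rangle=\|w\|^2-s'\langle h,Jw\rangle=1+O(\varepsilon).$$
Substituting these estimates in
$$\nabla\Psi(r,s)=\big(\rho^{-1}\langle y,\mu Jw-Jy\rangle,\ \rho^{-2}\langle h,\mu Jw-Jy\rangle\big)$$
proves (14).

**Step 3: The linear program.** Put
$$\ell_1=1+\tfrac32\alpha+\alpha^2,\qquad\ell=(\ell_1,\tfrac14),\qquad\tau=\frac1{4\ell_1-1}\in(\tfrac1{13},\tfrac13),$$
$$a=(1,-\tfrac\alpha8),\quad b=(0,-\tfrac12),\quad c=(-\alpha-\tfrac12,-\tfrac\alpha5),\quad d=c+\tfrac\alpha{20}(-\tau,1).$$
Since $\ell\cdot(-\tau,1)=-\tau/4$, we have $\ell\cdot d<\ell\cdot c<\ell\cdot b<\ell\cdot a$.

Let $C=\Lambda(\operatorname{conv}\{a,b,c,d\})$. Choose $f\in E^*$ so that $\eta f(\Lambda q)-\rho^2\ell\cdot q$ is constant in $q\in\mathbb R^2$. None of $\Lambda a,\Lambda b,\Lambda c$ minimizes $f$ on $C$.

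For $p\in\{a,b,c\}$, step (7) sends $\Lambda\theta$ to $\Lambda p$ provided that
$$\big(\ell+\nabla\Psi(p)-\nabla\Psi(\theta)\big)\cdot(q-p)\ge0\qquad\forall\,q\in\{a,b,c,d\}. \tag{15}$$
The extrapolated points of the cycle $a\to b\to c\to a$ are
$$\begin{aligned}
\theta_a&=a+\alpha(a-c)=\big(\ell_1,\ -\tfrac\alpha8+\tfrac{3\alpha^2}{40}\big),\\
\theta_b&=b+\alpha(b-a)=\big(-\alpha,\ -\tfrac12-\tfrac\alpha2+\tfrac{\alpha^2}8\big),\\
\theta_c&=c+\alpha(c-b)=\big(-(1+\alpha)(\alpha+\tfrac12),\ \tfrac{3\alpha}{10}-\tfrac{\alpha^2}5\big).
\end{aligned}$$
Estimate (14) applies at $a,b,c,\theta_a$ and $\theta_b$.

**Step 4: The three transitions.** For $(\theta,p)=(\theta_a,b)$, the first factor in (15) is $(0,\frac14)+O(\nu^{1/4})$. Each of $a-b$, $c-b$, $d-b$ is $O(1)$ and has second coordinate at least $3/10$. So (15) holds for small $\nu$.

For $(\theta,p)=(\theta_b,c)$, the factor is $\gamma+O(\nu^{1/4})$, where $\gamma=(\ell_1-\frac12,\frac14)$. We have
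$$\gamma\cdot(a-c)\ge\tfrac34,\qquad\gamma\cdot(b-c)\ge\tfrac18,\qquad\gamma\cdot(-\tau,1)=\tfrac\tau4\ge\tfrac1{52}.$$
So (15) again holds for small $\nu$.

For $(\theta,p)=(\theta_c,a)$, write $\theta_c=(r,s)$. Then $|r|\le3$ and $\alpha/10\le s\le3\alpha/10$. If $\nu\le1/20$, convexity and (13) give
$$\Psi(\theta_c)\ge2\Psi(0,s/2)-\Psi(-r,0)\ge\frac1{20\sqrt\nu}-\frac92.$$
Let $v=a-q$ with $q\in\{b,c,d\}$. Then $|v_1|\le3$ and $v_2\ge\alpha/40$. Put $u=s/v_2\in(0,12]$. The point $\theta_c-uv$ has the form $(r',0)$ with $|r'|\le39$. Hence, for small $\nu$,
$$\nabla\Psi(\theta_c)\cdot v\ge\frac{\Psi(\theta_c)-\Psi(r',0)}u\ge\frac1{240\sqrt\nu}-O(1).$$
The other terms in (15) are $O(1)$, so (15) holds in this case too.

All the restrictions on $\nu$ are absolute. Fix $\nu$ satisfying them. Starting from $x_0=\Lambda c$ and $x_1=\Lambda a$, we obtain the required cycle. □

Let $\alpha^*(E)$ be the supremum of those $\bar\alpha\in[0,1]$ for which every constant inertia in $[0,\bar\alpha)$ gives the conclusion of Theorem 3.5(i).

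**Corollary 3.6.** *We have*
$$\frac1{2(K(E)-1)}\le\alpha^*(E)\le\frac{c_0}{K(E)-1}.$$
*In particular, $\alpha^*(E)>0$ if and only if $\phi$ satisfies a quasi-triangle inequality.*

We next ask when a change of norm makes $K$ finite. In the rest of this section, $X\neq\{0\}$ is an arbitrary real Banach space.

**Lemma 3.7.** *Let $0<\delta\le1$. The space $X$ is uniformly convex and uniformly smooth with $K(X)\le1+1/\delta$ if and only if*
$$\mathbb E\|x-\delta d\|^2\le\mathbb E\|x+d\|^2 \tag{16}$$
*for every $x\in X$ and every simple $X$-valued random variable $d$ with mean zero.*

*Proof.* Necessity follows from (10) and $\mathbb E\|x+td\|^2=\|x\|^2+\mathbb E\phi(x+td,x)$.

Assume (16). Put $\psi(t)=\|x+th\|^2$. At a differentiability point $s$ of $\psi$, set $D(t,s)=\psi(t)-\psi(s)-\psi'(s)(t-s)$. Apply (16) at $x+sh$, with $d$ taking the values $-uh$ and $\varepsilon uh$ with probabilities in the ratio $\varepsilon:1$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
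$$D(s+\delta u,s)\le D(s-u,s)\qquad(u\in\mathbb R). \tag{17}$$

Now let $\|x\|\le1$ and $\|h\|=1$, and put $m(t)=\psi'(t)-\psi'(-t)$. For all but countably many $t>0$, (17) gives
$$\delta t\big(\psi'(t+\delta t)-\psi'(t)\big)\le D(t+2\delta t,t)\le D(-t,t)\le2t\,m(t).$$
Together with the corresponding estimate at $-t$, this yields
$$m((1+\delta)t)\le(1+4/\delta)m(t).$$
For $t\ge3$ we have $m(t)\ge\frac13(\psi(3)+\psi(-3)-2\psi(0))\ge2$. By iteration, $m(t)\ge ct^q$ almost everywhere on $(0,1)$, where $c,q>0$ depend only on $\delta$. Therefore
$$\|x+th\|^2+\|x-th\|^2-2\|x\|^2=\int_0^tm\ge\frac{c\,t^{q+1}}{q+1}\qquad(0<t\le1),$$
and $X$ is uniformly convex.

Inequality (16) says that $(1+\delta)\mathbb E-\delta I$ is a contraction on $L^2(\Omega;X)$ for every finite probability space $\Omega$. Taking adjoints gives (16) for $X^*$. Thus $X^*$ is uniformly convex and $X$ is uniformly smooth. Now (17) gives (10), and Lemma 3.4 applies. □

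For a finite measurable partition $\mathcal A$ of $[0,1]$, let $\mathbb E_{\mathcal A}$ be the conditional expectation, and put
$$R_{\mathcal A}=(1+\delta)\mathbb E_{\mathcal A}-\delta I.$$
The partitions below need not be nested.

**Theorem 3.8.** *For $0<\delta\le1$ and $M\ge1$, the following are equivalent.*

*(a) There is a uniformly convex and uniformly smooth norm $|\cdot|$ on $X$ with $\|x\|\le|x|\le M\|x\|$ and $K(X,|\cdot|)\le1+1/\delta$.*

*(b) Every finite product $R_{\mathcal A_n}\cdots R_{\mathcal A_1}$ has norm at most $M$ on $L^2([0,1];X)$.*

*Proof.* If (a) holds, apply Lemma 3.7 on each cell of $\mathcal A$. This shows that $R_{\mathcal A}$ is a contraction for the new norm, and (b) follows. We prove the converse in three steps.

**Step 1: Moves on measures.** Each $\mathbb E_{\mathcal A}$ is a convex combination of $R_{\mathcal A}$ and $I$. Thus (b) also bounds products containing factors $\mathbb E_{\mathcal A}$.

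Let $\sigma\ne0$ be a finitely supported positive measure on $X$ with barycenter $m$. Let $\sigma'$ be its image under either $x\mapsto m$ or $x\mapsto m-\delta(x-m)$. A *move* replaces $\mu_0+\sigma$ by $\mu_0+\sigma'$, where $\mu_0\ge0$ is finitely supported.

After normalizing the total mass, any move on the distribution of a simple function is realized by some $\mathbb E_{\mathcal A}$ or $R_{\mathcal A}$. Indeed, take one cell on which the function has distribution $\sigma$, and divide its complement into level sets. Writing $Q(\mu)=\int\|x\|^2d\mu$, we obtain
$$Q(\mu')\le M^2Q(\mu)\quad\text{whenever finitely many moves lead from $\mu$ to $\mu'$}. \tag{18}$$

**Step 2: A function that no move increases.** Consider the compact convex set
$$\mathcal K=\prod_{x\in X}\big[\|x\|^2,M^2\|x\|^2\big]\subset\mathbb R^X.$$
We claim that some $F\in\mathcal K$ satisfies $\int F\,d\sigma'\le\int F\,d\sigma$ for all the pairs $(\sigma,\sigma')$ above.

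Otherwise, by compactness, finitely many of these inequalities are inconsistent on $\mathcal K$. Finite-dimensional separation gives $\lambda_i\ge0$ such that $\mu=\sum\lambda_i\sigma_i$ and $\mu'=\sum\lambda_i\sigma_i'$ satisfy
$$\int F\,d\mu'>\int F\,d\mu\qquad\forall\,F\in\mathcal K.$$
Write $\mu=\kappa+\nu_-$ and $\mu'=\kappa+\nu_+$, where these measures are nonnegative and $\nu_\pm$ have disjoint supports. Choose $F=\|\cdot\|^2$ on the support of $\nu_+$ and $F=M^2\|\cdot\|^2$ elsewhere. This gives $Q(\nu_+)>M^2Q(\nu_-)$.

Finitely many moves lead from $\kappa+\nu_-$ to $\kappa+\nu_+$. Repeating them $n$ times, reusing $\kappa$ each time, leads from $\kappa+n\nu_-$ to $\kappa+n\nu_+$. For large $n$ this contradicts (18), proving the claim.

**Step 3: Homogeneity.** The functions supplied by Step 2 form a nonempty compact convex set. It is invariant under the commuting maps $F\mapsto t^{-2}F(t\,\cdot)$, $t\ne0$. By Lemma 2.3, it contains an even function $F$ that is homogeneous of degree two.

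Moves of the first kind show that $F$ is convex. Hence $|x|=\sqrt{F(x)}$, the gauge of $\{F\le1\}$, is a norm. Moves of the second kind give (16) for this norm, and Lemma 3.7 yields (a). □

The next proof combines two known devices. One is the forward and backward martingale decomposition of Lyons and Zheng [10], used in Banach spaces in [14]. The other is the decoupling argument for UMD spaces; see [8, 12].

**Theorem 3.9.** *Let $X$ be a UMD space with constant $\beta$, and let $\varepsilon>0$. There is a uniformly convex and uniformly smooth norm $|\cdot|$ on $X$ such that*
$$\|x\|\le|x|\le(1+\varepsilon)\|x\|,\qquad K(X,|\cdot|)\le1+2\beta^2(1+1/\varepsilon).$$
*In particular, $\alpha^*(X,|\cdot|)\ge\varepsilon/(4\beta^2(1+\varepsilon))$.*

*Proof.* We verify Theorem 3.8(b) with $M=1+\varepsilon$ and $\delta=\varepsilon/(2\beta^2(1+\varepsilon))$. It suffices to consider a simple function $f_0$, so we may work on a finite probability space $(\Omega,P)$. Put
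$$f_k=R_{\mathcal A_k}f_{k-1},\qquad d_k=f_{k-1}-\mathbb E_{\mathcal A_k}f_{k-1}.$$

Choose $\omega_0$ with law $P$. At stage $k$, let $A_k$ be the cell of $\mathcal A_k$ containing $\omega_{k-1}$, and choose $\omega_k,\omega_k'$ independently with law $P(\cdot\mid A_k)$. A possible outcome has probability
$$\prod_{k=0}^nP(\omega_k)\prod_{k=1}^n\frac{P(\omega'_k)}{P(A_k)^2}.$$
This expression is symmetric under time reversal. Thus the reversed process has the same description, with the partitions in reverse order. Each $\omega_k$ has law $P$.

Define
$$S=\sum_{k=1}^nd_k(\omega_k),\qquad S'=\sum_{k=1}^nd_k(\omega_{k-1}),\qquad S''=\sum_{k=1}^nd_k(\omega'_k).$$
At stage $k$, reveal first the unordered pair $\{\omega_k,\omega'_k\}$ and then its order. The variables
$$\tfrac12\big(d_k(\omega_k)+d_k(\omega'_k)\big),\quad\tfrac12\big(d_k(\omega_k)-d_k(\omega'_k)\big)\qquad(k=1,\dots,n)$$
then form a martingale difference sequence. Changing every second sign exchanges $S$ and $S''$, so $\|S\|_2\le\beta\|S''\|_2$. The same argument in reversed time gives $\|S''\|_2\le\beta\|S'\|_2$.

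Since $\omega_{k-1}$ and $\omega_k$ lie in the same cell of $\mathcal A_k$,
$$f_k(\omega_k)-f_{k-1}(\omega_{k-1})=-\delta d_k(\omega_k)-d_k(\omega_{k-1}).$$
Summing gives
$$W:=f_n(\omega_n)+S'=f_0(\omega_0)-\delta S.$$
By time reversal, $\mathbb E(S'\mid\omega_n)=0$. Hence $\|f_n\|_2\le\|W\|_2$ and $\|S'\|_2\le2\|W\|_2$. Consequently
$$\|W\|_2\le\|f_0\|_2+2\delta\beta^2\|W\|_2,$$
which gives $\|f_n\|_2\le(1+\varepsilon)\|f_0\|_2$. Theorem 3.8 and Corollary 3.6 complete the proof. □

## 4. Examples

**Example 4.1.** *Let $E=L^p$ have dimension at least two, with $1<p<\infty$ and the usual norm. Put $p^*=\max\{p,p/(p-1)\}$. Then*
$$\frac{p^*}{3\log p^*}\le K(E)-1\le\frac{25\,p^*}{\log p^*},\qquad\text{so}\qquad\frac{\log p^*}{50\,p^*}\le\alpha^*(E)\le\frac{3c_0\log p^*}{p^*}.$$

*Proof.* By duality, assume $p\ge2$. Put $\Gamma(t)=|1+t|^p-1-pt$.

For the lower bound, work in an isometric copy of $\ell_p^2$ and take $y=(1,\tau)$, $h=(0,\tau)$. As $\tau\downarrow0$,
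$$\phi(y+th,y)=\tfrac2p\tau^p\Gamma(t)+O(\tau^{2p}).$$
Thus (10) implies $\Gamma(\delta)\le\Gamma(-1)$, that is, $(1+\delta)^{p-1}\le p$. Hence $\delta\le p^{1/(p-1)}-1\le3(\log p)/p$.

For the upper bound, put $\delta_0=(\log p)/(5p)$. We first show that
$$\Gamma(\delta_0t)\le\Gamma(-t)\qquad(t\in\mathbb R). \tag{19}$$
For $t\le0$, convexity and comparison of second derivatives give $\Gamma(\delta_0t)\le\Gamma(t)\le\Gamma(-t)$. For $t\ge3$, use $1+\delta_0t\le t-1$. For $0\le t\le3$, Taylor's formula and $x\le e^{x-1}$ give
$$\Gamma(\delta_0t)\le\tfrac12(p\delta_0)^2e^{3p\delta_0}t^2\le\frac{pt^2}{2e^2},$$
whereas
$$\Gamma(-t)\ge p\int_0^t\min(u,1)\,du\ge\frac{pt^2}6.$$
This proves (19). Applying its homogeneous form pointwise and integrating, we obtain
$$\|y+\delta_0k\|\le\|y-k\|\quad\text{whenever }\langle k,Jy\rangle=0. \tag{20}$$

Let $\delta=\delta_0/5<1/60$, and suppose that $y,h$ violate (10), with $\|y\|=1$. Write $h=ay+k$ with $\langle k,Jy\rangle=0$. Put $B(\mu,t)=\|\mu y+tk\|^2-\mu^2$. This function is nonnegative, homogeneous of degree two, convex in $t$, and zero at $t=0$. Moreover,
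$$\phi(y+th,y)=t^2a^2+B(1+ta,t).$$
By (11), $|a|\le\varepsilon<1/2$. Hence $r=(1+\delta a)/(1-a)\in[1/3,3]$. Using (20) at $(1-a)y$, we get
$$B(1+\delta a,\delta)=r^2B(1-a,\delta/r)\le\tfrac r5B(1-a,\delta_0)\le B(1-a,-1).$$
So the pair satisfies (10), a contradiction. Lemma 3.4 gives the upper bound. □

**Example 4.2.** Let $1<p<2$. Give $\mathbb R^2$ the Day–James norm, which equals $\|(s,t)\|_p$ when $st\ge0$ and $\|(s,t)\|_2$ when $st\le0$. It is uniformly convex and uniformly smooth, and it tends to the Euclidean norm as $p\to2$. For $y=(1,0)$ and $h=(0,\tau)$ with $\tau>0$,
$$\phi(y+\delta h,y)\ge\delta^p\tau^p,\qquad\phi(y-h,y)=\tau^2.$$
Taking $\tau$ small shows that (10) fails for every $\delta>0$, so $K=\infty$. By Theorem 3.5, for each $\alpha\in(0,1)$ the iteration (7) cycles on some linear program in this plane.

## 5. Conclusion

With constant positive inertia, the shrinking projection in (2) cannot simply be omitted in any non-Hilbert $E$. For convex minimization over bounded sets by the unrelaxed step, the values converge without it up to a critical inertia of order $1/K(E)$. On a UMD space, an arbitrarily small change of norm makes this threshold positive.

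We have not optimized $c_0$ or determined the threshold for general monotone bifunctions. We also leave open whether every uniformly convex space satisfies condition (b) of Theorem 3.8 for some $\delta$ and $M$.
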